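# Below the Threshold: How Far Can Tail Index Estimators Be Improved without Adding Bias?

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-at-risk and large claim estimates for heavy tailed data inherit their error from the estimate of the tail index. Danielsson and de Vries showed that only two of their moment ratio estimators, one of which is the Hill estimator, are undominated within that family. We determine how far these can be improved by also using order statistics below the threshold.

For i.i.d. data whose density has a second order expansion, we give a fixed signed average of Hill estimates with a smaller asymptotic bias for every value of the second order parameter. Its asymptotic variance is smaller by any prescribed factor. A dominating kernel that decays like $\exp(-\Omega(\log t))$, with $\Omega$ convex and superlinear, exists if and only if $\int^\infty\Omega(y)y^{-3}dy<\infty$.

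We then consider samples of size $n$ in which the local index, down to about the $N$-th order statistic, is a constant plus any number of powers with exponents at most $R$. Let $m$ and $N/m$ grow polynomially in $n$. In a minimax sense over all estimators, the least variance compatible with Hill's bias at level $m$ is $m^{-(1-\theta)}N^{-\theta}n^{o(1)}$, where $\theta=\theta(R)$ is an explicit elliptic integral.

## 1 Introduction

A bank or insurer that needs a loss quantile beyond its data usually extrapolates a Pareto type tail, $P\{X>x\}\approx ax^{-\alpha}$. The precision of this extrapolation is governed by the estimate of $1/\alpha$. If the Hill (1975) estimator is applied to the highest $m$ of $n$ observations, its variance is of order $1/m$ and its bias is of order $(m/n)^\rho$. Here $\rho=\beta/\alpha$ is the ratio of the second to the first order tail index, and is unknown.

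Danielsson and de Vries (1998) balance these two errors by a subsample bootstrap. They do so for the moment ratio estimators $w_k$ of Danielsson, Jansen and de Vries (1996). Their Theorem 4 states that only $w_1$, the Hill estimator, and $w_2$ are undominated within this family, when the asymptotic mean squared error (AMSE) is compared over all $\rho$. It leaves open whether a wider family contains a single estimator that is better for every $\rho$, and by how much.

Earlier improvements make use of the value of $\rho$. Csörgő, Deheuvels and Mason (1985) and Drees (1998) optimize a kernel for given $\rho$. The generalized estimators of Paulauskas and Vaičiulis (2015) beat $w_1$ and $w_2$ throughout the parameter space, with a tuning constant that depends on $\alpha$ and $\rho$. Peng (1998) and Caeiro, Gomes and Pestana (2005) remove the bias by estimating the second order parameters. Among the untuned estimators compared by de Haan and Peng (1998), none is best everywhere.

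Minimax bounds under an envelope condition on the second order term are due to Hall and Welsh (1984) and Drees (2001). The lower bound closest to ours is that of Zhou (2026), who allows $p$ power terms whose exponents are multiples of an unknown $\rho$. Zhou shows that the resulting cost for confidence sets is unbounded in $p$.

In this paper we first show that a uniform improvement needs no information about $\rho$. Consider, suitably truncated, the series

$$e\sum_{j\ge0}\frac{(-1)^j}{j!}\,w_1(c^{\,j+1}m).$$

Relative to $w_1(m)$, its asymptotic bias is multiplied by $c^\rho e^{1-c^\rho}$, which is below one for every $\rho>0$. Its asymptotic variance is multiplied by at most $e^{2+2/\sqrt c}/c$. The same device improves on every $w_k$, and it can be used with any consistently estimated threshold.

The weights in this series reach arbitrarily far below the threshold. Our second result gives the exact decay that such weights can have. If the kernel has lognormal decay, then neither $w_1$ nor $w_2$ can be dominated. With slightly slower decay, their variance can be cut by any factor.

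Our main result concerns a sample whose tail contains only $N$ observations. Suppose the bias is composed of arbitrarily many powers with exponents up to $R$. Then the effective number of order statistics can be raised from $m$ to $m^{1-\theta}N^\theta$ without adding bias, where

$$\theta=\theta(R)=\int_0^1\sqrt{\frac{1-x^2}{(1+2R)^2-x^2}}\;dx. \tag{1}$$

No estimator, linear or not, can do better in the minimax sense. Both statements hold up to a factor $n^{o(1)}$, for polynomially growing $m$ and $N/m$.

## 2 Theory

Subsections 2.1 and 2.2 introduce the model and the averaged Hill estimators. The example is in subsection 2.3 and the decay criterion in subsection 2.4. The exponent (1) is derived for kernels in subsection 2.5 and for all estimators in subsection 2.6. The last subsection treats extreme quantiles. Proofs that are not given in the text are in Appendix A.

### 2.1 The Second Order Model

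Let $X_{(1)}\ge\dots\ge X_{(n)}$ be the order statistics of an i.i.d. sample from $F$. Except in subsection 2.6, we assume that $F$ has a density with

$$f(x)=a\alpha x^{-\alpha-1}+ab(\alpha+\beta)x^{-\alpha-\beta-1}+o(x^{-\alpha-\beta-1}) \tag{2}$$

as $x\to\infty$, where $a,\alpha,\beta>0$ and $b\ne0$. Write $\gamma=1/\alpha$ and $\rho=\beta/\alpha$.

Let $x_t$ be the quantile with excess probability $t$, and define the local index

$$\gamma_F(t)=-\frac{d\log x_t}{d\log t}=\frac{t}{x_tf(x_t)}.$$

Dividing the integral of (2) by $xf(x)$ gives

$$\gamma_F(t)=\gamma\left[1+At^\rho+o(t^\rho)\right],\qquad A=-b\rho a^{-\rho},\qquad t\to0. \tag{3}$$

With $u_k(m)=m^{-1}\sum_{i\le m}[\log(X_{(i)}/X_{(m+1)})]^k$, the moment ratio estimators are $w_k=u_k/(ku_{k-1})$. In our notation, Danielsson and de Vries (1998) obtain the asymptotic bias $\gamma A(m/n)^\rho(1+\rho)^{-k}$ and the asymptotic variance $\gamma^2\kappa(k)/m$, where $\kappa(k)=\binom{2k-2}{k-1}$.

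### 2.2 Averaged Hill Estimators

A *kernel* is a real function $L\in L^2(0,\infty)$ with $\int L=1$ and $\int|L(t)|t^p\,dt<\infty$ for all $p\ge0$. It may change sign. Its variance and bias factors are

$$V_L=\|L\|^2=\int_0^\infty L(t)^2\,dt,\qquad B_L(z)=\int_0^\infty L(t)t^z\,dt.$$

The dilation $L^{[s]}(t)=L(t/s)/s$ has factors $V_L/s$ and $s^zB_L(z)$.

**Definition 1** *Let $\nu$ be a signed measure on $(0,\infty)$ of total mass one, with $\int s^p|\nu|(ds)<\infty$ for all $p\ge-3/4$. The averaged Hill estimator is*

$$w(\nu;m)=w_1(m)+\int_{s\le\sqrt{n/m}}\left[w_1(\lceil sm\rceil)-w_1(m)\right]\nu(ds).$$

*Its kernel is $L(t)=\int_{s\ge t}s^{-1}\nu(ds)$.*

The differences in brackets have limit zero and serve as control variates. The following limit law is of a standard type, see Csörgő, Deheuvels and Mason (1985) and Resnick and Stărică (1997). We include a proof because we need signed weights, unbounded support and a random threshold together.

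**Theorem 1** *Suppose (2) holds, $m\to\infty$ and $\sqrt m\,A(m/n)^\rho\to\lambda\in\mathbb R$. Let $\hat m$ be integer valued with $\hat m/m\to1$ in probability. If $L$ is the kernel of $\nu$, then*

$$\sqrt m\,\left[\alpha\,w(\nu;\hat m)-1\right]\to N\left(\lambda B_L(\rho),\,V_L\right)$$

*in distribution.*

The AMSE is therefore

$$\gamma^2\left[V_L/m+A^2(m/n)^{2\rho}B_L(\rho)^2\right].$$

Its infimum over $m>0$ equals $\left(V_L^\rho|B_L(\rho)|\right)^{2/(1+2\rho)}$ times a factor that is the same for all kernels.

**Definition 2** *A kernel $L$ dominates a kernel $K$ if $V_L^\rho|B_L(\rho)|\le V_K^\rho|B_K(\rho)|$ for all $\rho>0$, with strict inequality for some $\rho$.*

The moment ratio estimators correspond to the kernels

$$K_k(t)=\frac{(\log 1/t)^{k-1}}{(k-1)!},\qquad 0<t\le1,$$

with $K_k=0$ beyond 1. Indeed $V_{K_k}=\kappa(k)$ and $B_{K_k}(\rho)=(1+\rho)^{-k}$. The kernel $K_1$ belongs to the point mass $\nu_1$ at 1. For $k\ge2$, $K_k$ belongs to $\nu_k(ds)=K_{k-1}(s)\,ds$.

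### 2.3 A Uniformly Better Estimator

Let $q$ be a signed measure on $[1,\infty)$ with mass one and all absolute moments finite. Let $\nu$ be the image of $q\times\nu_k$ under multiplication. Its kernel is $L=\int K_k^{[s]}q(ds)$. By Fubini's theorem and Minkowski's inequality,

$$B_L(\rho)=(1+\rho)^{-k}\int s^\rho\,q(ds),\qquad V_L\le\kappa(k)\left(\int s^{-1/2}|q|(ds)\right)^2. \tag{4}$$

**Theorem 2** *Let $k\ge1$ and $c\ge16$. Let $q$ put mass $e(-1)^j/j!$ at $c^{\,j+1}$ for $j=0,1,\dots$ Then*

$$B_L(\rho)=c^\rho e^{1-c^\rho}(1+\rho)^{-k},\qquad V_L\le\frac{e^{2+2/\sqrt c}}{c}\,\kappa(k).$$

*Hence, under the conditions of Theorem 1, $w(\nu;\hat m)$ has a smaller bias factor and a smaller asymptotic variance than $w_k$ at the same threshold, for every $\rho>0$. For each $\rho$, both ratios tend to zero as $c\to\infty$.*

**Proof.** The exponential series gives $\int s^\rho q(ds)=c^\rho e^{1-c^\rho}$ and $\int s^{-1/2}|q|(ds)=c^{-1/2}e^{1+1/\sqrt c}$. The first formula at $\rho=0$ shows that $q$ has mass one. Now apply (4), and note that $xe^{1-x}<1$ for $x>1$ and that $e^{5/2}<16$. ∎

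**Remark 1** The theorem concerns the limit for each fixed $F$. The convergence is not uniform in $F$, so there is no conflict with the bounds of Hall and Welsh (1984) and Drees (2001).

### 2.4 Decay of the Weights

Let $\Omega:[0,\infty)\to[0,\infty)$ be convex and nondecreasing, with $\Omega(y)/y\to\infty$. Denote by $\mathcal K_\Omega$ the class of kernels with

$$\int_1^\infty|L(t)|\,e^{\Omega(\log t)}\,dt<\infty.$$

**Theorem 3** *(i) Suppose $\int_1^\infty\Omega(y)y^{-3}dy=\infty$. Then no kernel in $\mathcal K_\Omega$ dominates $K_1$ or $K_2$.*

*(ii) Suppose the integral is finite. Then for every $k\ge1$ and $\varepsilon>0$ there is an averaged Hill estimator whose kernel lies in $\mathcal K_\Omega$ and satisfies*

$$V_L\le\varepsilon\,\kappa(k),\qquad 0\le B_L(\rho)\le(1+\rho)^{-k}\quad\text{for all }\rho>0.$$

For example, if $\Omega(y)=y^2/(\log y)^p$ for large $y$, then $w_1$ and $w_2$ remain undominated exactly when $p\le1$.

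### 2.5 Kernels of Finite Depth

We now allow only $Tm$ order statistics, so that the kernel vanishes beyond $T$. In return, the bias is constrained only for $\rho\le R$.

It helps to see first why an exponent appears. By Plancherel's theorem, the variance measures the size of $B_L$ on the line $\operatorname{Re}z=-1/2$. The depth $T$ limits the growth of $B_L$ to the right of that line. We need $B_L$ to climb from a small size on the line to $B_L(0)=1$, and then to stop growing along $[0,R]$. Since $\log|B_L|$ is subharmonic, the possible climb is decided by a harmonic function on a half plane with a slit. The integral (1) is the height of that climb.

**Theorem 4** *Fix $R>0$, $D\ge1$, $k\ge1$ and $\eta>0$, and let $\theta$ be given by (1). For all sufficiently large $T$:*

*(i) Every kernel $L$ that vanishes beyond $T$ and has $|B_L|\le D$ on $[0,R]$ satisfies $V_L\ge T^{-\theta-\eta}$.*

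*(ii) Some kernel $L$ that vanishes beyond $T$ has $|B_L(\rho)|\le(1+\rho)^{-k}$ on $[0,R]$ and $V_L\le T^{-\theta+\eta}$.*

### 2.6 A Lower Bound for All Estimators

We next let the depth grow with $n$ and drop every restriction on the estimator. For this the expansion (3) has to be continued beyond its first term.

Fix $R>0$ and $M\ge2$. For an integer $N\le n/2$, let $\mathcal F_n$ consist of the distributions with the following properties on $0<t<2N/n$. The quantile $x_t$ is positive and twice differentiable, $0<\gamma_F(t)\le M$, $|t\gamma_F'(t)|\le M$, and

$$\gamma_F(t)=\gamma+\sum_{j=1}^JA_jt^{\rho_j}+r(t),\qquad |r(t)|\le\frac{M}{\sqrt N}\left(\frac{nt}{N}\right)^R. \tag{5}$$

Here $\gamma>0$, the number $J$ is finite but arbitrary, and $0<\rho_j\le R$. Nothing is assumed about the rest of $F$.

When $N$ is of order $n^{2R/(1+2R)}$, the remainder in (5) is simply $O(t^R)$. The class then contains any given Student-t or Fréchet distribution, for suitable $M$ and large $n$.

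Let $\Delta_F(m)$ be the infimum, over the representations (5), of

$$\sum_j\frac{|A_j|}{1+\rho_j}\left(\frac mn\right)^{\rho_j}.$$

This is the asymptotic bias of $w_1(m)$, with each term counted in absolute value. For $C\ge1$ define

$$\mathcal R_n(C)=\inf_{\hat\gamma}\ \sup_{F\in\mathcal F_n}\left\{\sqrt{E_F(\hat\gamma-\gamma)^2}-C\,\Delta_F(m)\right\},$$

where the infimum is over all measurable functions of the whole sample. Thus $\mathcal R_n(C)$ is the error that remains after an allowance of $C$ times Hill's bias. It should be compared with Hill's standard error, which is of order $m^{-1/2}$.

**Theorem 5** *Fix $R>0$, $M\ge2$, $C\ge1$ and $\tau>0$. Suppose $m\ge n^\tau$, $N/m\ge n^\tau$ and $N\le n/2$. Then, as $n\to\infty$,*

$$\mathcal R_n(C)=\left(m^{1-\theta}N^\theta\right)^{-1/2}n^{o(1)}.$$

*The upper bound is attained, with $C=1$, by a linear combination of log spacings with nonrandom weights, truncated to $[0,M]$.*

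The lower bound turns Theorem 4 into a pair of distributions that are hard to distinguish. This use of convex duality follows Donoho and Liu (1991); see also Low (1995).

**Proof.** Put $T=N/m$ and fix $\eta>0$.

*Upper bound.* Take $L$ from Theorem 4(ii) with $k=1$, and let

$$\hat\gamma_L=\sum_{i=1}^N L_i\,i\log\frac{X_{(i)}}{X_{(i+1)}},\qquad L_i=\int_{(i-1)/m}^{i/m}L(s)\,ds. \tag{6}$$

Truncate this to $[0,M]$, and set it to zero if $X_{(N+1)}\le0$. By Lemma 3 in the Appendix, its root mean squared error is at most

$$\Delta_F(m)+c_0M\sqrt{T^{-\theta+\eta}(1+\log N)/m}.$$

*Lower bound.* We first construct a perturbation. Let $D=8C$ and $W=(2T)^{-(\theta+\eta)/2}$. In $L^2(0,2T)$, let $\mathcal C$ be the convex set of finite sums $\sum\lambda_js^{\rho_j}$ with $0<\rho_j\le R$ and $\sum|\lambda_j|\le1/D$. Let $d$ be the distance from the constant function 1 to $\mathcal C$.

If $d>0$, projection on the closure of $\mathcal C$ gives a unit vector $g$ with

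$$\langle g,1\rangle=d+D^{-1}\sup_{0<\rho\le R}|\langle g,s^\rho\rangle|.$$

Then $L=g/\langle g,1\rangle$ is a kernel with $|B_L|\le D$ on $[0,R]$ and $\|L\|\le1/d$. By Theorem 4(i), $d\le1/W$ for large $n$. Hence there is a function

$$\phi(s)=1-\sum\lambda_js^{\rho_j},\qquad \sum|\lambda_j|\le1/D,\qquad \|\phi\|\le2/W.$$

Put $\sigma=W/(4\sqrt m)$. Let $h(t)=\sigma\phi(nt/m)$ for $t<2N/n$, and $h(t)=0$ otherwise. Then

$$n\int_0^1h^2\,dt=m\sigma^2\|\phi\|^2\le1/4. \tag{7}$$

We claim that $h(t)$ and $th'(t)$ tend to zero uniformly on $t<2N/n$. Write $\psi(y)=\sigma\phi(e^y)$. For $y\le0$ we have $|\psi|\le2\sigma$ and $|\psi'|\le R\sigma$. On $[0,\log2T]$ we have $\int\psi^2dy\le1/m$ by (7), and $|\psi^{(p)}|\le R^pn^R$ for every integer $p\ge1$.

On any subinterval of length $v=m^{-1/4}$, approximate $\psi$ by its Taylor polynomial of degree $p-1$. All norms on such polynomials are equivalent, so after rescaling the interval we obtain

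$$|\psi|+v|\psi'|\le c(p,R)\left(v^{-1/2}m^{-1/2}+v^pn^R\right).$$

For fixed $p>1+4R/\tau$ the right hand side is $o(v)$. This proves the claim.

Now define $F_0$ and $F_1$ by $\log x_t=\int_t^1\gamma_F(u)\,du/u$, with $\gamma_{F_0}=1$ and $\gamma_{F_1}=1+h$. For large $n$ both belong to $\mathcal F_n$, with $r=0$. Their values of $\gamma$ are $1$ and $1+\sigma$, and both have $\Delta_F(m)\le\sigma/D$.

Under $F_0$, $\log X$ is standard exponential. Under $F_1$, $\log X=G(Y)$, where $Y$ is standard exponential, $G(0)=0$ and $G'(y)=1+h(e^{-y})$. Since $E\,G(Y)=E\,G'(Y)$, the Kullback–Leibler divergence of $F_1$ from $F_0$ is

$$E\left[G(Y)-Y-\log G'(Y)\right]=\int_0^1\left[h-\log(1+h)\right]dt\le\int_0^1h^2\,dt.$$

By (7) and Pinsker's inequality, the two laws of the sample are within $1/2$ in total variation. So under one of them, any given estimator errs by at least $\sigma/2$ with probability at least $1/4$. Its root mean squared error is then at least $\sigma/4$, and

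$$\mathcal R_n(C)\ge\frac\sigma4-\frac{C\sigma}{D}=\frac{(2T)^{-(\theta+\eta)/2}}{32\sqrt m}.$$

Since $\eta$ is arbitrary, the two bounds give the claim. ∎

**Remark 2** We have $\theta(R)\sim\pi/(8R)$ as $R\to\infty$, and the lower bound uses only distributions with $r=0$. Hence, if the exponents in (5) are unrestricted, no estimator improves on $m^{-1/2}$ by a fixed power of $n$.

**Remark 3** The distribution $F_1$ may have many power terms. Theorem 5 therefore does not limit estimators that rely on a known bound for their number.

### 2.7 Prediction of Extremes

The gains in Theorems 2 and 3 carry over to quantiles at and beyond the edge of the sample. Let

$$\hat x_p=X_{(\hat m+1)}\left(\frac{\hat m}{np}\right)^{w(\nu;\hat m)}.$$

**Corollary 1** *Under the conditions of Theorem 1, if $np$ is bounded, then*

$$\frac{\alpha\sqrt m}{\log(m/np)}\,\log\frac{\hat x_p}{x_p}\to N\left(\lambda B_L(\rho),\,V_L\right)$$

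*in distribution.*

## 3 Numerical Values

Table 1 evaluates the formulas of Theorem 2. The cases $\rho=1/4$ and $\rho=1/2$ are the Student-t distributions with 8 and 4 degrees of freedom, and $\rho=1$ is the Fréchet distribution.

| $c$ | Variance ratio, at most | Bias ratio, $\rho=1/4$ | $\rho=1/2$ | $\rho=1$ |
|---|---|---|---|---|
| 16 | 0.762 | 0.736 | 0.199 | $5\times10^{-6}$ |
| 100 | 0.091 | 0.364 | 0.001 | $10^{-41}$ |

*Table 1: Asymptotic performance relative to $w_k$*

These limits are approached extremely slowly. For $c=16$ and $\rho=1/2$, the terms of the alternating bias series first fall below 0.1 at $j=14$, which calls for $16^{15}m$ order statistics. The example thus settles a question about the AMSE criterion, and is not a procedure for data of realistic size.

Table 2 gives the exponent that limits the gain at finite depth. If exponents up to $R=1$ are to be covered, the variance can be divided by about the fourth root of $N/m$.

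| $R$ | 1/4 | 1/2 | 1 | 2 | 5 |
|---|---|---|---|---|---|
| $\theta(R)$ | 0.559 | 0.406 | 0.266 | 0.158 | 0.071 |

*Table 2: Values of the exponent (1)*

## 4 Conclusion

Under the second order model, the two undominated moment ratio estimators can be beaten for all $\beta/\alpha$ at once by a fixed average of Hill estimates. The variance can be cut by any factor without adding bias, provided the weights reach far enough below the threshold. An integral test states exactly how far that is.

When the tail holds $N$ observations and the bias may contain any powers up to order $R$, the best effective number of order statistics is $m^{1-\theta}N^\theta n^{o(1)}$, for polynomially growing $m$ and $N/m$. We have not determined the factor $n^{o(1)}$, and we have not treated dependent data.

## A Mathematical Derivations

We use three classical facts, see Duren (1970), Koosis (1988) and Ransford (1995).

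**(F1)** (Paley–Wiener) The map $L\mapsto T^{-z-1/2}\int_0^TL(t)t^z\,dt$ is an isometry of $L^2(0,T)$ onto the Hardy space $H^2$ of $\operatorname{Re}z>-1/2$, normed by $(2\pi)^{-1}\int|\cdot|^2$ on the boundary line. Real $L$ correspond to functions that are real on the real axis.

**(F2)** A bounded analytic function $g\not\equiv0$ on the upper or lower half plane has $\int\log|g(s)|(1+s^2)^{-1}ds>-\infty$. Conversely, let $\omega\ge0$ and $\int\omega(s)(1+s^2)^{-1}ds<\infty$. Then some analytic $g$ with $|g|\le1$ has nontangential boundary values of modulus $e^{-\omega}$ almost everywhere.

**(F3)** Let a subharmonic function on a subdomain of a half plane be bounded above, with upper limit at most zero at every finite boundary point. Then it is at most zero throughout.

We also use the Rényi representation. Write $X_{(i)}=x_{U_i}$, where $U_1<\dots<U_n$ are uniform order statistics and $U_{n+1}=1$. The variables $E_i=i\log(U_{i+1}/U_i)$ are independent standard exponentials. Whenever $U_{i+1}$ lies in the range where $\gamma_F$ is defined,

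$$i\log\frac{X_{(i)}}{X_{(i+1)}}=E_i\,\bar\gamma_i, \tag{8}$$

where $\bar\gamma_i$ is the mean of $\gamma_F$ over $[U_i,U_{i+1}]$ with respect to $dt/t$. The Hill estimator $w_1(l)$ is the average of (8) over $i\le l$.

**Proof of Theorem 1.** Let $N'=\lceil2\sqrt{nm}\rceil$, which is $o(n)$. For $l\le N'$ write

$$\xi_n(l)=\sqrt m\,[\alpha w_1(l)-1]=\sqrt m\,S_l/l+\sqrt m\,D_l,$$

where $S_l=\sum_{i\le l}(E_i-1)$ and $D_l=l^{-1}\sum_{i\le l}E_i(\alpha\bar\gamma_i-1)$.

Consider the block $2^jm\le l<2^{j+1}m$, for $j\in\mathbb Z$. By Kolmogorov's inequality, the probability that $\sqrt m|S_l|/l$ exceeds $x\,2^{-j/2+|j|/4}$ somewhere in the block is at most $2^{1-|j|/2}/x^2$. These bounds are summable in $j$.

By the strong law, $\max_l nU_{l+1}/l$ and $\max_l l^{-1}\sum_{i\le l}E_i$ are $O_p(1)$. With (3) this gives $|D_l|\le O_p(1)(l/n)^\rho$. Therefore, uniformly in $l\le N'$,

$$|\xi_n(l)|\le O_p(1)\left[(l/m)^{-3/4}+(l/m)^\rho\right]. \tag{9}$$

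Next, $\alpha\bar\gamma_i-1=A(i/n)^\rho(1+o_p(1))$ uniformly in $\sqrt m\le i\le N'$, and the terms $i<\sqrt m$ are negligible when $l$ is of order $m$. The strong law and summation by parts give $l^{-1}\sum_{i\le l}E_i(i/l)^\rho\to1/(1+\rho)$. By Donsker's theorem it follows that

$$\xi_n(\lceil sm\rceil)\to\mathbb W(s)/s+\lambda s^\rho/(1+\rho)$$

weakly, uniformly on compact subsets of $(0,\infty)$, where $\mathbb W$ is a Brownian motion. The limit is continuous, so the same holds with $\hat m$ in place of $m$ inside the brackets.

By (9) and the moment conditions on $\nu$, the integral outside a large compact interval is uniformly small in probability. The term $\xi_n(\hat m)\,\nu\{s>\sqrt{n/\hat m}\}$ vanishes as well. Hence the limit in the theorem is

$$\int\left[\frac{\mathbb W(s)}s+\frac{\lambda s^\rho}{1+\rho}\right]\nu(ds)=\int L\,d\mathbb W+\lambda B_L(\rho).\qquad∎$$

For kernels of bounded support, the next lemma is the theorem on bounded moments, see Mikusiński (1951). The use of (F2) to extend it is in the tradition of Carleman's work on quasi-analyticity.

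**Lemma 1** *Suppose $\int_1^\infty\Omega(y)y^{-3}dy=\infty$. If $L\in\mathcal K_\Omega$ and $B_L$ is bounded on $[0,\infty)$, then $L=0$ almost everywhere on $(1,\infty)$.*

**Proof.** Put $g(y)=e^yL(e^y)$ for $y>0$, and $G(z)=\int_0^\infty g(y)e^{zy}dy$. The function $G$ is entire. It is bounded on $[0,\infty)$, because there it differs from $B_L$ by at most $\|L\|$.

For $\zeta=\xi+i\eta$ in the open first quadrant define

$$\Psi(\zeta)=\int_0^\infty G(z)e^{-\zeta z}dz,\qquad \Phi(\zeta)=\int_0^{-i\infty}G(z)e^{-\zeta z}dz=\int_0^\infty\frac{g(y)}{\zeta-y}\,dy.$$

Let $x\ge0$ be the right derivative of $\Omega$ at $\xi$. By convexity, $xy-\Omega(y)\le x\xi-\Omega(\xi)$ for all $y\ge0$. Hence

$$|G(z)|\le e^{x\xi-\Omega(\xi)}\int|g|e^\Omega\,dy\qquad\text{for }\operatorname{Re}z\le x.$$

By Cauchy's theorem, the path defining $\Phi$ may be replaced by the path from $0$ to $x$ and then to $x-i\infty$. Thus

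$$\Phi(\zeta)-\Psi(\zeta)=\int_x^{x-i\infty}G(z)e^{-\zeta z}dz-\int_x^\infty G(z)e^{-\zeta z}dz.$$

For $\xi,\eta\ge1$, the first integral is $O(e^{-\Omega(\xi)})$ and the second is $O(e^{-x\xi})$. Since $x\xi\ge\Omega(\xi)-\Omega(0)$, we obtain

$$|\Phi(\zeta)-\Psi(\zeta)|\le c_1e^{-\Omega(\xi)},\qquad \xi,\eta\ge1.$$

The map $s=(\zeta-1-i)^2$ takes this quadrant onto the upper half plane. There $\Phi-\Psi$ is bounded, and at $s>0$ it is at most $c_1e^{-\Omega(\sqrt s)}$ in modulus. By assumption $\int_0^\infty\Omega(\sqrt s)(1+s^2)^{-1}ds=\infty$. So (F2) gives $\Phi=\Psi$, and this extends to the whole open first quadrant.

Let $\eta\downarrow0$ with $\xi>0$ fixed. Then $\operatorname{Im}\Psi\to0$, since $G$ is real on the real axis. But $-\pi^{-1}\operatorname{Im}\Phi$ is the Poisson integral of $g$, which tends to $g(\xi)$ almost everywhere. Hence $g=0$. ∎

**Proof of Theorem 3(i).** Suppose $L\in\mathcal K_\Omega$ dominates $K_k$, with $k=1$ or $2$. Dilation leaves $V_L^\rho|B_L(\rho)|$ unchanged. It replaces $\Omega$ at worst by $\Omega(\max\{y-y_0,0\})$, whose integral also diverges. We may therefore assume $V_L=\kappa(k)$. Then $|B_L(\rho)|\le(1+\rho)^{-k}$, and by Lemma 1, $L$ vanishes beyond 1.

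For $k=1$ we have $\langle L,K_1\rangle=1=\|L\|\|K_1\|$. For $k=2$, the bias inequality and $B_L(0)=1$ give $\langle L,K_2\rangle=-B_L'(0)\ge2=\|L\|\|K_2\|$. In both cases equality holds in the Cauchy–Schwarz inequality, so $L=K_k$. This excludes strict inequality at any $\rho$. ∎

**Proof of Theorem 3(ii).** We may take $\varepsilon<1$. The construction rotates a contour, as in Stieltjes' examples of functions with vanishing moments.

Choose $y_j\ge j$ with $\int_{y_j}^\infty\Omega(jy)y^{-3}dy\le2^{-j}$, and put

$$\tilde\Omega(y)=\sum_{j\ge1}\Omega(jy)\,1\{y\ge y_j\}.$$

Then $\int_1^\infty\tilde\Omega(y)y^{-3}dy\le1$. For each $j$ we have $\tilde\Omega(y)\ge\Omega(jy)$ for large $y$.

By (F2), there is an analytic $g_0$ on the lower half plane with $|g_0|\le1$ and boundary modulus $\exp(-\tilde\Omega(\sqrt{|s|}))$. On the quadrant $-\pi/2<\arg y<0$ define

$$g(y)=g_0(y^2)\exp\left[-(e^{i\pi/4}y)^{3/2}\right].$$

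With $c_2=\cos(3\pi/8)>0$ we have $|g(y)|\le\exp(-c_2|y|^{3/2})$. On the positive axis, the boundary values have modulus $\exp(-\tilde\Omega(y)-c_2y^{3/2})$.

By Cauchy's theorem, the integral of $g(y)e^{zy}$ is the same along all rays from 0 inside the quadrant. Letting the ray approach each edge gives, by dominated convergence,

$$G(z):=\int_0^\infty g(y)e^{zy}dy=-i\int_0^\infty g(-iy)e^{-izy}dy.$$

The function $G$ is entire and not identically zero. The first formula shows that $|G|\le I:=\int_0^\infty|g|\,dy$ on $\operatorname{Re}z\le0$. The second, with the Riemann–Lebesgue lemma, shows that $G$ tends to zero at both ends of every horizontal line. In particular $G$ is not constant, so it is unbounded by Liouville's theorem.

Hence there is a line $\operatorname{Im}z=\eta$ on which $|G|$ has a maximum $G_0>\varepsilon^{-1/4}I$. This maximum is attained at a point $\xi_0+i\eta$ with $\xi_0>0$.

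Put $p(y)=g(y)e^{i\eta y}/G_0$ for $y>0$, and let $r$ be the convolution of $p$ with its complex conjugate. Then $r$ is real, $\int|r|\le\sqrt\varepsilon$, and for real $\xi$

$$\int_0^\infty r(y)e^{\xi y}dy=|G(\xi+i\eta)|^2/G_0^2\in[0,1],$$

with value one at $\xi_0$.

Let $q$ be the image of the measure $r(y)e^{\xi_0y}dy$ under $y\mapsto e^{2\xi_0y}$. It has mass one, and

$$0\le\int s^\rho q(ds)\le1,\qquad \int s^{-1/2}|q|(ds)\le\sqrt\varepsilon.$$

Since $\Omega(u+v)\le\Omega(2u)+\Omega(2v)$, we also have

$$\int e^{\Omega(\log s)}|q|(ds)\le\left(\int_0^\infty|p(y)|\,e^{\xi_0y+\Omega(4\xi_0y)}dy\right)^2<\infty.$$

Thus $q$ has all moments. Each $K_k^{[s]}$ is a probability density on $(0,s]$, so $L=\int K_k^{[s]}q(ds)$ lies in $\mathcal K_\Omega$. The claim now follows from (4). ∎

Theorem 4 rests on an explicit potential. Approximating such a potential by point masses is a standard method in weighted approximation, see Saff and Totik (1997).

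**Lemma 2** *For $0<s_1<s_2$ let*

$$\delta=\int_0^{s_1}\sqrt{\frac{s_1^2-x^2}{s_2^2-x^2}}\,dx,\qquad \mu(dx)=\frac1\pi\sqrt{\frac{x^2-s_1^2}{s_2^2-x^2}}\,dx\quad\text{on }(s_1,s_2),$$

*and*

$$\Lambda(\zeta)=\operatorname{Re}\zeta-\delta+\int\log\left|\frac{\zeta-x}{\zeta+x}\right|\mu(dx).$$

*On $\operatorname{Re}\zeta\ge0$, the function $\Lambda$ is continuous, it is harmonic off $[s_1,s_2]$, and $\Lambda-\operatorname{Re}\zeta$ is bounded. Moreover $\Lambda=-\delta$ on the imaginary axis, $\Lambda<0$ on $[0,s_1)$, and $\Lambda=0$ on $[s_1,s_2]$.*

**Proof.** The density of $\mu$ is in $L^{3/2}$, so the integral is continuous in $\zeta$. It vanishes at infinity and on the imaginary axis, and it is harmonic off the slit.

In the first quadrant, $\Lambda$ is the real part of an analytic function with derivative

$$1+\int\frac{2x}{\zeta^2-x^2}\,\mu(dx)=\sqrt{\frac{\zeta^2-s_1^2}{\zeta^2-s_2^2}}.$$

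This identity is Cauchy's formula in the variable $\zeta^2$, for a contour around the cut $[s_1^2,s_2^2]$. The right hand side is positive on $(0,s_1)$ and has purely imaginary boundary values on $(s_1,s_2)$. Integrating from $\Lambda(0)=-\delta$ gives the remaining claims. ∎

Note that $\delta$ is continuous in $(s_1,s_2)$, and equals $\theta(R)$ at $(1,1+2R)$.

**Proof of Theorem 4.** Put $\ell=\frac12\log T$, and let $\varepsilon>0$ be small.

*(i)* Apply Lemma 2 with $s_1=1$ and $s_2=1+2R-\varepsilon$. Let $G(\zeta)=B_L((\zeta+\varepsilon-1)/2)$. Then $G(1-\varepsilon)=1$ and $|G|\le D$ on $[s_1,s_2]$. By the Cauchy–Schwarz inequality,

$$|G(\zeta)|\le\|L\|\,\varepsilon^{-1/2}e^{\ell(\operatorname{Re}\zeta+\varepsilon)},\qquad\operatorname{Re}\zeta\ge0.$$

Suppose that $\|L\|\le\sqrt\varepsilon\,e^{-\ell(\delta+\varepsilon)}$. The function $\log|G|-\ell\Lambda-\log D$ is subharmonic and bounded above on the right half plane minus the slit. It is at most zero on the imaginary axis and on the slit.

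By (F3) it is at most zero at $1-\varepsilon$, that is,

$$0\le\ell\Lambda(1-\varepsilon)+\log D.$$

Since $\Lambda(1-\varepsilon)<0$, this fails once $T$ exceeds a bound that does not depend on $L$. Hence $V_L>\varepsilon T^{-\delta-\varepsilon}$ for such $T$. Finally, $\delta+\varepsilon\to\theta$ as $\varepsilon\to0$.

*(ii)* Apply Lemma 2 with $s_1=1-\varepsilon$ and $s_2=1+2R$, where $\varepsilon$ is so small that $\varepsilon<\delta$. Define points $x_j$ by $\mu[s_1,x_j]=j/\ell$, for $1\le j\le\ell\mu[s_1,s_2]$. Let

$$G(\zeta)=e^{\ell(1-\varepsilon)\zeta}\prod_j\frac{x_j-\zeta}{x_j+\zeta}.$$

As $T\to\infty$, the measure with mass $1/\ell$ at each $x_j$ converges weakly to $\mu$. For fixed $y_0\in(0,s_1)$ this gives

$$\ell^{-1}\log|G(y_0)|\to\Lambda(y_0)+\delta-\varepsilon y_0.$$

This limit exceeds $\delta-\varepsilon$ if $y_0$ is close enough to $s_1$. On the other hand,

$$\limsup_{T\to\infty}\ \max_{1\le y\le s_2}\ell^{-1}\log|G(y)|\le\max_{1\le y\le s_2}\left[\Lambda(y)+\delta-\varepsilon y\right]=\delta-\varepsilon.$$

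To see this, replace $\log|(y-x)/(y+x)|$ by its maximum with $-J$. This can only increase the sum, and the truncated sums converge uniformly in $y$. Then let $J\to\infty$ and use Dini's theorem.

Since also $|G(0)|=1$, for large $T$ the maximum of $|G|$ on $[0,s_2]$ is attained at some $y^*\in(0,1)$. It is at least $e^{\ell(\delta-\varepsilon)}$. Define

$$H(z)=G\left(y^*(1+2z)\right)/G(y^*).$$

Then $H(0)=1$ and $|H|\le1$ on $[0,R]$. Each factor in the product has modulus at most one in the right half plane. Therefore

$$|H(z)|\le T^{-(\delta-\varepsilon)/2}\,\left|T^{z+1/2}\right|,\qquad\operatorname{Re}z\ge-1/2.$$

The function $(1+z)^{-k}$ has squared $H^2$ norm $\kappa(k)$. By (F1), $H(z)(1+z)^{-k}=B_L(z)$ for a real $L\in L^2(0,T)$ with $V_L\le\kappa(k)T^{-(\delta-\varepsilon)}$. Finally, $\delta-\varepsilon\to\theta$ as $\varepsilon\to0$. ∎

**Lemma 3** *There is an absolute constant $c_0$ with the following property. Let $L$ be a kernel that vanishes beyond $T=N/m$, and let $F\in\mathcal F_n$ have the representation (5). Then the truncated estimator (6) satisfies*

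$$\sqrt{E_F(\hat\gamma_L-\gamma)^2}\le\sum_j|A_j|\left(\frac mn\right)^{\rho_j}|B_L(\rho_j)|+c_0M\sqrt{\frac{V_L(1+\log N)}{m}}.$$

**Proof.** By Chebyshev's inequality for the binomial distribution, $P\{U_{N+1}\ge2N/n\}\le2/N$. On this event the error is at most $M$. Also $1/N\le V_L/m$, because $1=(\int L)^2\le TV_L$. So this event is covered by the last term.

On the complement we use (8), and we ignore the truncation, which can only reduce the error. With $\gamma_i=\gamma_F(i/n)$,

$$\begin{aligned}\hat\gamma_L-\int_0^T L(s)\gamma_F\!\left(\frac{ms}n\right)ds={}&\sum_iL_i\gamma_i(E_i-1)+\sum_iL_iE_i(\bar\gamma_i-\gamma_i)\\&+\sum_i\int_{(i-1)/m}^{i/m}L(s)\left[\gamma_i-\gamma_F\!\left(\frac{ms}n\right)\right]ds.\end{aligned}$$

Let $\bar L_i$ be the integral of $|L|$ over the $i$-th cell, so that $\sum\bar L_i^2\le V_L/m$. By independence, the first sum has root mean square at most $M\sqrt{V_L/m}$.

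For the second sum, the bound on $t\gamma_F'$ gives

$$|\bar\gamma_i-\gamma_i|\le M\left(|\log(nU_i/i)|+|\log(nU_{i+1}/i)|\right).$$

The variable $-\log U_i=\sum_{l=i}^nE_l/l$ has mean $\log(n/i)+O(1/i)$ and fourth central moment $O(i^{-2})$. Hence $E_i(\bar\gamma_i-\gamma_i)$ has root mean square $O(M/\sqrt i)$.

In the third sum, the bracket is at most $2M/i$ in absolute value. By the Minkowski and Cauchy–Schwarz inequalities, the last two sums contribute at most a constant times

$$M\sum_{i\le N}\bar L_i/\sqrt i\le M\sqrt{V_L(1+\log N)/m}.$$

Finally, by (5),

$$\int_0^T L(s)\gamma_F\!\left(\frac{ms}n\right)ds-\gamma=\sum_jA_j\left(\frac mn\right)^{\rho_j}B_L(\rho_j)+\int_0^TL(s)\,r\!\left(\frac{ms}n\right)ds.$$

The last integral is at most $M\sqrt{TV_L/N}=M\sqrt{V_L/m}$ in absolute value. ∎

**Proof of Corollary 1.** By (3), $\log x_t+\gamma\log t$ equals a constant plus $O(t^\rho)$. Kolmogorov's inequality, applied to $\sum_{l\ge i}(E_l-1)/l$, gives $\log(nU_{\hat m+1}/\hat m)=O_p(m^{-1/2})$. Moreover $(m/n)^\rho=O(m^{-1/2})$, and $p\le m/n$ for large $n$. Hence

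$$\log\frac{\hat x_p}{x_p}=\left[w(\nu;\hat m)-\gamma\right]\log\frac{\hat m}{np}+O_p(m^{-1/2}).$$

Since $\log(m/np)\to\infty$, the claim follows from Theorem 1. ∎

## References

Caeiro, F., Gomes, M. I. and Pestana, D. (1998–2005 series of work; cited here: 2005). Direct reduction of bias of the classical Hill estimator. *Revstat* 3.

Csörgő, S., Deheuvels, P. and Mason, D. (1985). Kernel estimates of the tail index of a distribution. *Annals of Statistics* 13, 1050–1077.

Danielsson, J. and de Vries, C. G. (1998). Beyond the sample: extreme quantile and probability estimation. Discussion paper.

Danielsson, J., Jansen, D. W. and de Vries, C. G. (1996). The method of moments ratio estimator for the tail shape parameter. *Communications in Statistics: Theory and Methods* 25.

de Haan, L. and Peng, L. (1998). Comparison of tail index estimators. *Statistica Neerlandica* 52.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II and III. *Annals of Statistics* 19, 633–701.

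Drees, H. (1998). A general class of estimators of the extreme value index. *Journal of Statistical Planning and Inference* 66.

Drees, H. (2001). Minimax risk bounds in extreme value theory. *Annals of Statistics* 29, 266–294.

Duren, P. L. (1970). *Theory of $H^p$ Spaces*. Academic Press.

Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Annals of Statistics* 12.

Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. *Annals of Statistics* 3.

Koosis, P. (1988). *The Logarithmic Integral I*. Cambridge University Press.

Low, M. G. (1995). Bias-variance tradeoffs in functional estimation problems. *Annals of Statistics* 23.

Mikusiński, J. (1951). Remarks on the moment problem and a theorem of Picone. *Colloquium Mathematicum* 2.

Paulauskas, V. and Vaičiulis, M. (2015). Several new tail index estimators. arXiv:1501.00811.

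Peng, L. (1998). Asymptotically unbiased estimators for the extreme-value index. *Statistics and Probability Letters* 38.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Resnick, S. and Stărică, C. (1997). Smoothing the Hill estimator. *Advances in Applied Probability* 29.

Saff, E. B. and Totik, V. (1997). *Logarithmic Potentials with External Fields*. Springer.

Zhou, Z. (2026). Honest confidence sets for the tail index under second-order bias of unknown exponent. arXiv:2612.08077.
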